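# Curvature and the Cost of Adaptation: Dynamic Linear Bandits with Gaussian Drift and Exact Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player repeatedly picks an action from a compact set $A\subset\mathbb R^d$. The reward is linear in a hidden state, which follows a known stationary Gaussian autoregression with step size $\sigma$. We study the steady-state regret against the best action of each round. For finitely many independent arms following random walks, with rewards observed exactly, Slivkins and Upfal showed that this cost is about $\sigma^2$. This is almost as small as if every arm were observed.

We determine what happens for a general action set. For every fixed $A$, as $\sigma\to0$, the optimal regret with exact feedback is $(C_A+o(1))\,\sigma^{4/3}$, where $C_A$ is an explicit integral of the curvature of $A$. No smoothness is assumed, and $C_A$ is positive exactly when the Hessian of the support function of $A$ has a nonzero absolutely continuous part. The formula extends to observation noise of standard deviation $o(\sqrt\sigma)$.

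The constant is approached by a simple algorithm that never computes a curvature. Half of the time it is greedy, and otherwise it alternates between a Thompson sample and its mirror image. On every family $A\subseteq\{0,1\}^d$, such as the paths of a network, the same algorithm with exact feedback has regret at most $\sigma^2$ times a polynomial in $d$, $\log(1/\sigma)$ and the norm of the mean state.

## 1 Introduction

A learner in a drifting environment never finishes learning. Information expires at a steady rate and has to be replaced by trying inferior actions. The basic question is how much this costs per round, as a function of the speed of the drift.

Slivkins and Upfal [16] posed this question for $k$ arms whose expected rewards follow independent bounded random walks with step size $\sigma$. For fixed $k$ they obtained regret $\tilde O(\sigma)$ per round with noisy rewards, and $\tilde O(\sigma^2)$ with exactly observed rewards. The second bound is striking, because a player who sees *all* arms with a delay of one round already loses $\Omega(\sigma^2)$. In their model, then, exact feedback makes exploration almost free.

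In applications the actions are seldom few or independent. A router chooses among exponentially many paths that share links, and it measures only the end-to-end delay [2]. A controller chooses among a continuum of operating points [14]. It is natural to ask whether exploration remains almost free in such problems, and if not, what determines its price.

Earlier work does not answer this.

- The theory of variation budgets [3, 7] treats the drift as adversarial. It gives regret of order $\sigma^{1/3}$ per round.
- Autoregressive rewards are studied for finitely many arms in [6, 9, 11].
- Bogunovic, Scarlett and Cevher [4] use the same dynamics as we do, for smooth Gaussian process rewards under constant noise. They prove a lower bound $\Omega(\sigma^2)$ and, for the squared exponential kernel, an upper bound $\tilde O(\sigma^{1/3})$. Mandl and Kekkonen [12] improve the latter to $\tilde O(\sigma^{1/2})$.
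- In static linear bandits with noise, curved action sets are harder than finite ones [13]. That distinction vanishes with exact feedback, since $d$ observations then reveal the state.

We show that drift restores the distinction. Two actions can only be compared at different times, and in between the overall level of the rewards moves. This movement is irrelevant to the choice of action, but it acts as noise. On a curved set the player must constantly compare nearby actions, and the noise raises the cost from $\sigma^2$ to $\sigma^{4/3}$. We compute the coefficient of $\sigma^{4/3}$ for every action set.

### 1.1 Basic Definitions

**Definition 1.1.** A *dynamic linear bandit* is given by a compact set $A\subset\mathbb R^d$, a vector $\mu\in\mathbb R^d$, a step size $\sigma\in(0,1/4]$ and a noise level $s\in[0,1]$. With $\rho=\sqrt{1-\sigma^2}$, the hidden state is the stationary process
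$$\theta_{t+1}=\mu+\rho(\theta_t-\mu)+\sigma\gamma_{t+1},\qquad \theta_t\sim N(\mu,I).$$
In round $t$ an algorithm picks $a_t\in A$ and observes $y_t=\langle a_t,\theta_t\rangle+s\zeta_t$. The $\gamma_t$ and $\zeta_t$ are independent standard Gaussians. The feedback is *exact* if $s=0$.

All parameters are known to the algorithm. Without loss of generality $A$ spans $\mathbb R^d$. Any other stationary covariance reduces to $I$ by a linear change of coordinates. Independent arms correspond to $A=\{e_1,\dots,e_d\}$.

Let $h(x)=\max_{a\in A}\langle a,x\rangle$, and let $a(x)$ be a measurable choice of maximizer. We write
$$L=\max\{1,\max_{a\in A}|a|\},\qquad \kappa=\sigma+s,\qquad \varepsilon=(\sigma\kappa)^{2/3}.$$

**Definition 1.2.** The *regret* in round $t$ is $h(\theta_t)-\langle a_t,\theta_t\rangle$. The *steady-state regret* of an algorithm is the limit superior of its expected average regret. Its infimum over all algorithms is $R^*$.

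We use Alexandrov's theorem [8, Sections 6.3–6.4]. The distributional Hessian $D^2h$ of the convex function $h$ is a positive semidefinite matrix-valued measure. If $H$ is the density of its absolutely continuous part, then for almost every $x$,
$$h(x+y)=h(x)+\langle a(x),y\rangle+\tfrac12y^\top H(x)y+o(|y|^2).\tag{1}$$
Such points $x$ are called *regular*. Let $\Pi(x)$ be the orthogonal projection onto $a(x)^\perp$, and define the *curvature matrix*
$$K(x)=\Pi(x)H(x)\Pi(x).$$
If $\theta\sim N(\mu,I)$ has density $\phi$, Gaussian integration by parts gives
$$E[\operatorname{tr}H(\theta)]\le\int\phi\,d(\operatorname{tr}D^2h)=E\langle a(\theta),\theta-\mu\rangle\le L\sqrt d.\tag{2}$$

Under any algorithm, the law of $\theta_t$ given the history before round $t$ is a Gaussian $N(m_t,P_t)$, computed by the Kalman filter. Its covariance satisfies $\sigma^2I\preceq P_t\preceq I$ and
$$P_{t+1}=\rho^2P_t^++\sigma^2I,\qquad P_t^+=P_t-\frac{P_ta_ta_t^\top P_t}{s^2+a_t^\top P_ta_t}.\tag{3}$$
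Throughout, $0/0=0$.

### 1.2 Main Results and Techniques

Define the *effective noise variance* and the associated cost by
$$V(x)=s^2+\tfrac14\sigma^2|a(x)|^2,\qquad \Gamma=3\cdot2^{-5/3}\,\sigma^{2/3}\,E\big[V(\theta)^{1/3}\operatorname{tr}\big(K(\theta)^{1/3}\big)\big].$$
By (2), $\Gamma=O(\varepsilon)$.

**Theorem 1.3.** *Fix any compact $A$ and any $\mu$. If $\sigma\to0$ and $s=o(\sqrt\sigma)$, then $R^*=\Gamma+o(\varepsilon)$. In particular, with exact feedback,*
$$R^*=(C_A+o(1))\,\sigma^{4/3},\qquad C_A=3\cdot2^{-7/3}\,E\big[|a(\theta)|^{2/3}\operatorname{tr}\big(K(\theta)^{1/3}\big)\big].$$

The theorem combines Theorems 4.1 and 5.1. It identifies the sets on which the exponent $4/3$ occurs, and the hardest set of a given radius.

**Corollary 1.4.** *(a) $C_A>0$ if and only if $H$ is nonzero on a set of positive measure.*

*(b) If $\mu=0$, $d\ge2$ and $A$ lies in the unit ball, then $C_A\le3\cdot2^{-7/3}(d-1)E|\theta|^{-1/3}$. Equality holds for the ball.*

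For a finite set, $C_A=0$. Theorem 3.1 shows that our algorithm then has regret $\tilde O(\sigma(\sigma+s))$, provided distinct actions are at distance at least $1$. The dependence on $\sigma$ and $s$ is optimal up to logarithms, and the bound does not involve the number of actions.

The algorithm combines Thompson sampling [17] from a Kalman posterior [9] with mirrored samples, as used in evolution strategies [5]. Estimating a slope from consecutive evaluations is an old idea in stochastic approximation and extremum seeking [10, 14, 19].

The upper bound rests on a conservation law: over a long period, observations cannot remove more covariance than the drift creates. We show that regret forces the removal of covariance, at an exchange rate set by the curvature. The main difficulty is that the posterior may be very elongated, while $h$ has kinks at every scale.

The lower bound tests the inverse of (3) along directions that the player's actions barely measure. It is related to recursive Cramér–Rao bounds [18]. The fact that only the absolutely continuous curvature survives has a precedent in Schütt's theorem on random polytopes [15].

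### 1.3 Extensions and Further Work

**Other dynamics:** Our proofs use Gaussian steps, whereas [16] uses lattice walks. Some such change is needed for the question to be meaningful, because one exact real number can encode an entire lattice state.

**Larger noise:** The condition $s=o(\sqrt\sigma)$ ensures that a good algorithm cannot afford a single clearly bad action during the lifetime of its information. We make no claim about the constant beyond this range.

**Singular curvature:** If $H=0$ almost everywhere and the convex hull of $A$ is not a polytope, Theorem 1.3 gives only $R^*=o(\varepsilon)$. The rate for such sets remains open.

## 2 The Mirror Algorithm

The algorithm has one integer parameter $\ell\ge2$, and we assume $\ell\sigma^2\le1/8$. It needs a basis of $\mathbb R^d$ contained in $A$ and an oracle for $a(\cdot)$.

**Algorithm 2.1 (mirror algorithm).** *Time is divided into epochs. An epoch starts by playing each basis action once, and continues with $N=\lceil\sigma^{-2}\ln^{-2}(1/\sigma)\rceil$ blocks of $2\ell$ rounds. At the start of a block, let $N(m,P)$ be the posterior. Draw $\xi\sim N(0,P)$ and put $a^\pm=a(m\pm\xi)$. Play $a^+,a^-,a^+,\dots$ for $\ell$ rounds, and then play $a(m)$ for $\ell$ rounds.*

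In our bounds, $\tilde O$ hides a polynomial in $d,L,|\mu|,\ell$ and $\ln(1/\sigma)$.

Fix an epoch and pick one of its blocks uniformly at random. Probabilities in Sections 2–4 include this choice. Let $\theta$ be the state at the start of the block. Let $P$ have eigenvalues $p_i$ and orthonormal eigenvectors $o_i$, and let $F$ be the matrix with columns $\sqrt{p_i}\,o_i$. Write $\xi=Fz$ with $z\sim N(0,I)$, and let $E_z$ average over $z$ alone. Put
$$\bar a=\tfrac12(a^++a^-),\qquad u=\tfrac12(a^+-a^-),\qquad v=F^\top u.$$
Thus $|v|^2=u^\top Pu\le|u|^2$ and $Pu=Fv$.

Given the history, the expected regrets of $a^\pm$ and of $a(m)$ at the state $\theta$ are, respectively,
$$r=E_z\langle a^+,\xi\rangle=E_z\langle v,z\rangle,\qquad r^g=E_zh(m+\xi)-h(m)\le r.$$
Within a block, the conditional mean of the state moves by at most $2\ell\sigma^2|m-\mu|$. The basis actions take up a fraction $\tilde O(\sigma^2)$ of the rounds. Hence
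$$\text{expected average regret of the epoch}\ \le\ \tfrac12E[r+r^g]+\tilde O(\sigma^2).\tag{4}$$

The next lemma bounds from below the covariance removed by a block. It is proved in Appendix A.

**Lemma 2.2.** *Let $P'$ be the posterior covariance after the block. There is a matrix $D\succeq0$, depending only on $(m,P,z)$, such that*

*(a) $P'\preceq P+2\ell\sigma^2I-D$;*

*(b) $D\succeq\rho^{4\ell}\,Pa^+(Pa^+)^\top/(s^2+a^{+\top}Pa^+)$;*

*(c) $D\succeq\rho^{4\ell}\,(Pu+b)(Pu+b)^\top/(|v|^2+\eta^2)$.*

*Here $b=\sigma^2(\beta\bar a+\beta'u)$ with $|\beta|\le1$ and $|\beta'|\le2\ell$, and*
$$\eta^2=\frac{\rho^{-2\ell}}{\ell-1}\Big[s^2+\sigma^2\big(\tfrac12|\bar a|+\ell|u|\big)^2\Big].$$

Note that $\rho^{4\ell}\ge3/4$, $|b|\le3\ell L\sigma^2$ and $\eta^2=\tilde O(\kappa^2)$.

## 3 Finite Action Sets

**Theorem 3.1.** *(a) If distinct points of $A$ are at distance at least $1$, the mirror algorithm has steady-state regret $\tilde O(\sigma(\sigma+s))$ for every $s\in[0,1]$.*

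*(b) If $A$ is any compact set with at least two points, then $R^*\ge c\,\sigma(\sigma+s)$ for some $c=c(A,\mu)>0$.*

Part (b) is a full-information bound in the spirit of [16], and is proved in Appendix A. Part (a) follows from a lemma that holds for every compact $A$.

Let $\lambda=10(\sqrt d+\ln(1/\sigma))$, so that $\Pr[|z|>\lambda]\le\sigma^8$. Call a block *significant* if $v\neq0$, $|z|\le\lambda$ and $r\le2\lambda|v|$. If $|z|\le\lambda$ and the block is not significant, then $|z||v|\le r/2$. Since $r\le E_z|z||v|$, we obtain
$$r\le2\lambda\,E_z[\,|v|;\ \text{significant}\,]+\tilde O(\sigma^2).\tag{5}$$
For integer powers of two $U$ and $w$, a significant block has *type* $(U,w)$ if $U\le|u|<2U$ and $w\le|v|<2w$. Only types with $w<2U\le2L$ occur.

**Lemma 3.2.** *For every compact $A$, the probability of type $(U,w)$ is $\tilde O(w/U^2)$. If $w\ge3\ell L\sigma$, it is also*
$$\tilde O\Big(\frac{\sigma^2}{w}\Big(1+\frac{\kappa^2}{w^2}\Big)\Big).$$

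**Proof of Theorem 3.1(a):** Here $U\ge1/2$, so $U$ takes $\tilde O(1)$ values. By (4) and (5), it suffices to sum $w\Pr[\text{type }(U,w)]$ over all types. For $w<3\ell L\sqrt{\sigma\kappa}$, the first bound gives a geometric series with sum $\tilde O(\sigma\kappa)$. By the second bound, each of the $\tilde O(1)$ remaining types contributes $\tilde O(\sigma^2+\sigma^2\kappa^2/w^2)=\tilde O(\sigma\kappa)$. □

The lemma also controls large values of $v$ on general sets, which we need in Section 4.

**Corollary 3.3.** *Let $w_0$ be the power of two in $[3\ell L\kappa,6\ell L\kappa)$, and let $\tau=E_z[\,|z||v|;\ |v|\ge w_0]$. For every compact $A$, $E\tau=\tilde O(\sigma^2)$.*

*Proof.* Let $\tau'=\lambda E_z[\,|v|;\ \text{significant},\ |v|\ge w_0]$. Lemma 3.2 gives $E\tau'=\tilde O(\sigma^2)$.

If $r\le2\lambda w_0$, every $z$ with $|z|\le\lambda$ and $|v|\ge w_0$ makes the block significant. Then $\tau\le\tau'+\tilde O(\sigma^2)$.

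If $r>2\lambda w_0$, significance implies $|v|>w_0$, so (5) gives $r\le2\tau'+\tilde O(\sigma^2)$. Then $\tau\le\tau'+r/2+\tilde O(\sigma^2)\le2\tau'+\tilde O(\sigma^2)$. □

It remains to prove Lemma 3.2. We first show that the state is rarely close to a sharp bend of $h$.

**Claim 3.4.** *Let $B_x(y)=h(y)-\langle a(x),y\rangle$ and $\omega(x,R)=\max_{|y-x|\le R}B_x(y)$. If $x\sim N(\mu,I)$, then $E\,\omega(x,R)\le d^2LR^2$.*

*Proof.* The function $B_x$ is convex and nonnegative. With $q=R\sqrt d$, the ball lies in the convex hull of the points $x\pm qe_i$. Hence
$$\omega(x,R)\le\sum_i\big[h(x+qe_i)+h(x-qe_i)-2h(x)\big].$$
The integral of the $i$-th term over $x_i\in\mathbb R$ is $q^2$ times the total increase of $\partial_ih$, so it is at most $2Lq^2$. The density of $x_i$ is below $1/2$. □

**Proof of Lemma 3.2:** Put $\delta=w/U<2$ and $R=(13+3\ell)\lambda\delta$. Call a point $x$ *bent* if $\omega(x,R)\ge\lambda w$. By Claim 3.4, the state at any fixed time is bent with probability $\tilde O(w/U^2)$.

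*A block of this type is likely to occur near bent points.* Condition on the history and on a $z$ that gives type $(U,w)$. By convexity,
$$2h(m)\le h(m+\xi)+h(m-\xi)=2\langle\bar a,m\rangle+2\langle v,z\rangle.$$
So the nonnegative variable $2h(\theta)-2\langle\bar a,\theta\rangle$ has conditional mean at most $2r^g+2\langle v,z\rangle\le12\lambda w$. With conditional probability at least $1/2$, it is at most $24\lambda w$. In that case, for $y=13\lambda\delta\,u/|u|$,
$$h(\theta+y)+h(\theta-y)-2h(\theta)\ge2\langle u,y\rangle-24\lambda w\ge2\lambda w.$$
Then $B_x(\theta+y)+B_x(\theta-y)\ge2\lambda w$ for every $x$. So all points within $3\ell\lambda\delta$ of $\theta$ are bent. Taking $x=\theta$ proves the first bound.

Now let $w\ge3\ell L\sigma$, so that $\delta\ge\sigma$. Put $n=\min\{N,\lceil\delta^2/\sigma^2\rceil\}$, and note that $1/n=\tilde O(\sigma^2/\delta^2)$. Split the epoch into at most $2N/n$ windows of at most $n$ consecutive blocks. Let $x$ be the state at the start of the window containing our block. The centered Gaussian vector $\theta-x$ has covariance at most $8\ell\delta^2I$. Therefore
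$$\Pr[\text{type }(U,w)]\le2\Pr[\text{type }(U,w),\ x\text{ bent}]+2\sigma^8.\tag{6}$$

*A window contains few blocks of this type.* We use a variant of the elliptical potential [1], namely $\Phi(P)=\ln\det(P+\delta^2I)$. Let $Q=P+(\delta^2+2\ell\sigma^2)I$. The top eigenvalue of $Q^{-1/2}DQ^{-1/2}$ is at least $u^\top Du/u^\top Qu$. So by Lemma 2.2(a), every block satisfies
$$\Phi(P')\le\ln\det(Q-D)\le\Phi(P)+\frac{2\ell d\sigma^2}{\delta^2}-\frac{u^\top Du}{u^\top Qu}.$$
For type $(U,w)$ we have $u^\top Qu\le6|v|^2$ and $|\langle u,b\rangle|\le|v|^2/2$. By Lemma 2.2(c), the last fraction is then at least $w^2/(32(w^2+\eta^2))$.

The range of $\Phi$ has length at most $d\ln(1+\delta^{-2})$, and $n\le2\delta^2/\sigma^2$. Hence every window contains $\tilde O(1+\kappa^2/w^2)$ blocks of this type. By (6), their probability is
$$\tilde O\Big(\frac w{U^2}\cdot\frac{\sigma^2}{\delta^2}\Big(1+\frac{\kappa^2}{w^2}\Big)\Big)+2\sigma^8,$$
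which is the second bound. □

## 4 General Action Sets: the Upper Bound

**Theorem 4.1.** *Fix $A$, $\mu$ and $\ell$. If $\sigma\to0$ and $s=o(\sqrt\sigma)$, the expected average regret of the mirror algorithm is at most*
$$\Big(\frac{\ell}{\ell-1}\Big)^{1/3}\Gamma+o(\varepsilon),$$
*uniformly over epochs. Consequently $R^*\le\Gamma+o(\varepsilon)$.*

Here and in Section 5, it suffices to argue along a sequence $\sigma\to0$ on which $s/\kappa$ converges. Then $V(x)/\kappa^2$ converges to a bounded function $\nu(x)$, and
$$\Gamma/\varepsilon\to E\,c(\theta),\qquad c(x)=3\cdot2^{-5/3}\nu(x)^{1/3}\operatorname{tr}\big(K(x)^{1/3}\big).\tag{7}$$
We will use the relations
$$\varepsilon^3=\sigma^2\kappa^2,\qquad \varepsilon\ge\sigma^{4/3},\qquad \varepsilon/\sigma=(\kappa^2/\sigma)^{1/3}\to0.$$

The epoch may depend on $\sigma$, and constants $C$ may depend on $A$, $\mu$ and $\ell$. Let $\theta^\circ$ be the state at the start of the epoch. Define
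$$\bar D=E_zD,\qquad T=1+\operatorname{tr}\bar D/\sigma^2,\qquad r_i=E_z[z_iv_i],\qquad S=\sum_ir_i/p_i.$$
Thus $r=\sum_ir_i$. The first lemma contains the conservation law and gives the correct order of the regret.

**Lemma 4.2.** *(a) $P\to0$ uniformly, and $E[\bar D\mid\theta^\circ]\preceq(2\ell+o(1))\sigma^2I$ with a deterministic $o(1)$.*

*(b) $ET$ and $ES$ are bounded, and for each $i$,*
$$p_i\,E_z[v_i^2;\ |v|<w_0]\le C\varepsilon^3T,\tag{8}$$
$$0\le r_i\le\min\big\{p_iS,\ C(\varepsilon^3T/p_i)^{1/2}+\tau\big\}.\tag{9}$$

*(c) $r\le C\varepsilon(TS)^{1/3}+d\tau$, and the variables $r/\varepsilon$ are uniformly integrable.*

*(d) $\operatorname{tr}(PH(\theta))/\varepsilon$ is bounded in probability, and $a(\theta)^\top Pa(\theta)/\varepsilon\to0$ in probability.*

The second lemma gives the exact exchange rate between regret and removed covariance. It is proved in Appendix B.

**Lemma 4.3.** *Let*
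$$\Psi=\frac34\operatorname{tr}\Big[\Big(\frac{\nu(\theta^\circ)}{(\ell-1)\sigma^2}\,K(\theta^\circ)^{1/2}\,\bar D\,K(\theta^\circ)^{1/2}\Big)^{1/3}\Big].$$
*The positive part of $(r+r^g)/(2\varepsilon)-\Psi$ tends to $0$ in probability.*

**Proof of Theorem 4.1:** The positive part in Lemma 4.3 is at most $r/\varepsilon$. By Lemma 4.2(c), it therefore tends to $0$ in mean.

The map $X\mapsto\operatorname{tr}(X^{1/3})$ is concave and increasing on positive semidefinite matrices. Jensen's inequality given $\theta^\circ$, together with Lemma 4.2(a), yields
$$E\Psi\le\frac34\Big(\frac{2\ell+o(1)}{\ell-1}\Big)^{1/3}E\big[\nu(\theta^\circ)^{1/3}\operatorname{tr}\big(K(\theta^\circ)^{1/3}\big)\big].$$
Since $\frac34\,2^{1/3}=3\cdot2^{-5/3}$, the first statement follows from (4) and (7). The second follows because $\ell$ is arbitrary. □

**Proof of Lemma 4.2:** (a) After the basis actions are played, the reward of each of them has posterior variance at most $s^2+dL^2\sigma^2$. The posterior covariance is then at most $C\kappa^2I$, and $\kappa^2=o(N\sigma^2)$. Summing Lemma 2.2(a) gives, on every sample path,
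$$P\preceq CN\sigma^2I\to0,\qquad \sum_{\text{blocks}}D\preceq(2\ell+o(1))N\sigma^2I.$$
The vector $z$ is independent of $\theta^\circ$ and the history, so $E[\bar D\mid\theta^\circ]=E[D\mid\theta^\circ]$.

(b) Part (a) bounds $ET$. Let $f$ be the density of $N(m,P)$. By symmetry and Gaussian integration by parts,
$$r_i=E_z\big[z_i\,\partial_{z_i}h(m+Fz)\big]=p_i\int f\,d(o_i^\top D^2h\,o_i)\ge0.\tag{10}$$
So $S=\int f\,d(\operatorname{tr}D^2h)$. Since $Ef=\phi$, (2) bounds $ES$.

Taking traces in Lemma 2.2(c) gives $|Pu|^2\le C(|v|^2+\kappa^2)(\operatorname{tr}D+\sigma^2)$. Since $|Pu|^2=\sum_ip_iv_i^2$, this proves (8). The Cauchy–Schwarz inequality then gives (9).

(c) Apply $\min\{x,y\}\le x^{1/3}y^{2/3}$ in (9). The variables $(TS)^{1/3}$ are bounded in $L^{3/2}$, because $E\sqrt{TS}\le\sqrt{ET\cdot ES}$. Also $E\tau/\varepsilon\to0$ by Corollary 3.3.

(d) By (10), the conditional mean of $\operatorname{tr}(PH(\theta))$ given the history is at most $r$. This proves the first statement.

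For the second, let $q=a^{+\top}Pa^+\le L|Pa^+|$. Lemma 2.2(b) gives $q^2\le C(s^2+q)\operatorname{tr}D$, so $q/(\sigma\kappa)$ is bounded in probability. Finally, $\sigma\kappa=o(\varepsilon)$, and $(P,a(\theta))$ has the same law as $(P,a^+)$. □

## 5 General Action Sets: the Lower Bound

**Theorem 5.1.** *Fix $A$ and $\mu$. If $\sigma\to0$ and $s=o(\sqrt\sigma)$, then $R^*\ge\Gamma-o(\varepsilon)$.*

Fix $M>1$, and consider a window of $n=\lceil M\varepsilon/\sigma^2\rceil$ rounds, numbered $1,\dots,n$. Then
$$n\to\infty,\qquad n\sigma^2\to0,\qquad n\varepsilon\to0.$$
We condition on the preceding state $\theta_0=x$, as well as on the history. The posterior $N(m_t,P_t)$ still obeys (3), now with $P_1=\sigma^2I$. Hence $P_t\preceq n\sigma^2I=O(\varepsilon)I$.

The conditional regret is a sum of two nonnegative terms:
$$R_t=\big[E_zh(m_t+P_t^{1/2}z)-h(m_t)\big]+\big[h(m_t)-\langle a_t,m_t\rangle\big].\tag{11}$$
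The first is the cost of uncertainty and the second is the cost of exploration. A deterministic lemma, proved in Appendix C, says that they cannot both be small.

**Lemma 5.2.** *Let $x$ be regular with $a(x)\ne0$, and let $k_1,\dots,k_{d-1}$ be the eigenvalues of $K(x)$ on $a(x)^\perp$. For each $\sigma$, take any actions $a_t$, the resulting covariances $P_t$, and any vectors $m_t$ such that*
$$\max_t|m_t-x|^2+\sum_t|m_{t+1}-m_t|^2=O(\varepsilon).\tag{12}$$
*Then $\liminf\frac1{n\varepsilon}\sum_tR_t\ge c_M(x)$, where*
$$c_M(x)=\frac12\sum_j\min_{q\ge0}\Big[\frac q{k_j+1/M}+\frac{(1-M^{-1/2})^{3/2}\,k_j}{\sqrt{q/\nu(x)}+2M^{-1/2}}\Big].$$

**Proof of Theorem 5.1:** For each $\sigma$, take any algorithm and any window. Given $\theta_0=x$, the process $\rho^{-t}(m_t-\mu)$ is a martingale started at $x-\mu$. Its expected squared displacement is at most $d(\rho^{-2n}-1)=O(\varepsilon)$. By Doob's inequality, the orthogonality of increments and $1-\rho^n=O(\varepsilon)$, the left side of (12) has conditional mean $O(\varepsilon)$.

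Let $x$ be as in Lemma 5.2, and let $\alpha>0$. Then
$$\Pr\Big[\frac1{n\varepsilon}\sum_tR_t<c_M(x)-\alpha\ \Big|\ \theta_0=x\Big]\to0.$$
Otherwise, by Markov's inequality, we could select along a subsequence one outcome in each of these events so that (12) holds. This would contradict the lemma.

Put $c_M(x)=0$ when $a(x)=0$. Fatou's lemma now shows that the expected average regret of the window is at least $\varepsilon(Ec_M(\theta)-o(1))$. The algorithm and the window were arbitrary, and windows tile the time axis. So the same bound holds for $R^*$.

As $M\to\infty$, the contribution to $c_M(x)$ of an eigenvalue $k_j>0$ tends to
$$\frac12\min_{q>0}\Big[\frac q{k_j}+k_j\sqrt{\nu(x)/q}\Big]=3\cdot2^{-5/3}\nu(x)^{1/3}k_j^{1/3}.$$
Zero eigenvalues contribute nothing. By Claim A.1, $c=0$ almost everywhere on $\{a(x)=0\}$. Thus $c_M\to c$ almost everywhere, and Fatou's lemma and (7) finish the proof. □

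## A Proofs from Sections 1–3

**Claim A.1.** *$H=0$ almost everywhere on $\{h=0\}$, and hence on $\{a(x)=0\}$.*

*Proof.* If $h$ is somewhere negative, then $\{h=0\}$ is the boundary of a convex set and has measure zero. Otherwise $\{h=0\}$ is convex, its boundary has measure zero, and $H=0$ in its interior. □

**Proof of Corollary 1.4:** (a) At a regular point, homogeneity of $h$ gives $H(x)x=0$. Suppose $h(x)\ne0$. Then $a(x)\neq0$, and $x$ and $a(x)^\perp$ together span $\mathbb R^d$. So $K(x)=0$ if and only if $H(x)=0$. Claim A.1 covers the remaining points.

(b) Almost everywhere, $K$ has rank at most $d-1$, so $\operatorname{tr}(K^{1/3})\le(d-1)^{2/3}(\operatorname{tr}H)^{1/3}$. Also $H(x)=H(x/|x|)/|x|$, and (2) gives
$$E\operatorname{tr}H(\theta)\le E|\theta|=(d-1)E|\theta|^{-1}.$$
Thus the mean of $\operatorname{tr}H$ over the unit sphere is at most $d-1$. Jensen's inequality on the sphere gives the bound. For the ball, $K(x)=(I-xx^\top/|x|^2)/|x|$, which gives equality. □

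**Proof of Lemma 2.2:** Number the rounds of the block from $0$, and condition on the history and on $z$. All actions in the block are then fixed, so the states and observations are jointly Gaussian.

Let $D=\operatorname{Cov}(\theta_{2\ell})-P'$. Since $\operatorname{Cov}(\theta_{2\ell})\preceq P+2\ell\sigma^2I$, part (a) holds. For any affine function $Y$ of the observations in the block,
$$D\succeq\operatorname{Cov}(\theta_{2\ell},Y)\operatorname{Cov}(\theta_{2\ell},Y)^\top/\operatorname{Var}Y.$$
Taking $Y=y_0$ gives (b).

For (c), let $\pi_0=\pi_{\ell-1}=\frac1{2(\ell-1)}$, and let $\pi_j=\frac1{\ell-1}$ for $0<j<\ell-1$. Then $\sum_j\pi_j=1$ and $\sum_j(-1)^j\pi_j=0$. Put
$$Y=\sum_{j<\ell}(-1)^j\pi_j\rho^{-j}\big(y_j-\langle a_j,\mu\rangle\big).$$
Substituting $a_j=\bar a+(-1)^ju$ and $\rho^{-j}(\theta_j-\mu)=\theta_0-\mu+\sigma\sum_{i=1}^j\rho^{-i}\gamma_i$ gives
$$Y=\langle u,\theta_0-\mu\rangle+\sigma\sum_{i=1}^{\ell-1}\rho^{-i}\langle g_i,\gamma_i\rangle+s\sum_{j<\ell}(-1)^j\pi_j\rho^{-j}\zeta_j,$$
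where
$$g_i=\frac{(-1)^i}{2(\ell-1)}\,\bar a+\Big(\sum_{j\ge i}\pi_j\Big)u.$$
Hence $\operatorname{Var}Y\le|v|^2+\eta^2$, and $\operatorname{Cov}(\theta_{2\ell},Y)=\rho^{2\ell}(Pu+b)$ with $b=\sigma^2\sum_i\rho^{-2i}g_i$. □

**Proof of Theorem 3.1(b):** Let $p=\sigma\kappa/(4L)\le1/2$. If $P_t\succeq pI$, then
$$P_t^+\succeq\big(p-\min\{p,\ p^2L^2/s^2\}\big)I\succeq(p-\sigma^2/2)I,$$
and so $P_{t+1}\succeq pI$. By induction, $P_t\succeq pI$ for all $t$.

Let $m'=m_t+(P_t-pI)^{1/2}z$. Adding an independent $N(0,pI)$ vector to $m'$ gives the law of $\theta_t$, so $m'\sim N(\mu,(1-p)I)$. Put $\psi(q)=Eh(\mu+qz)$. By Jensen's inequality, the expected regret in round $t$ is at least
$$Eh(\theta_t)-Eh(m_t)\ge\psi(1)-\psi(\sqrt{1-p})\ge\psi'(1/2)\,p/2.$$
The last step uses convexity of $\psi$. Finally, $\psi'(1/2)>0$ because $h$ is not affine. □

## B Proofs from Section 4 (the upper bound)

**Proof of Lemma 4.3:** Suppose that for some $\alpha>0$, along a subsequence, the event
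$$(r+r^g)/(2\varepsilon)>\Psi+\alpha\tag{13}$$
has probability at least $\alpha$.

*Step 1: a deterministic sequence.* By the theorems of Lusin and Egorov, there is a compact set $\mathcal C$ of regular points, of stationary probability at least $1-\alpha/10$, on which $a$, $H$ and $K$ are continuous and (1) holds uniformly.

Let $z^\circ=F^{-1}(\theta-m)$, which is a standard Gaussian vector. By Lemma 4.2, Corollary 3.3 and $N\sigma^2\to0$, we can select for each small $\sigma$ one outcome satisfying (13) such that:

- $\theta,\theta^\circ\in\mathcal C$;
- $T$, $S$, $|z^\circ|$ and $\operatorname{tr}(PH(\theta))/\varepsilon$ stay bounded;
- $\tau/\varepsilon$, $a(\theta)^\top Pa(\theta)/\varepsilon$ and $|\theta-\theta^\circ|$ tend to $0$.

Then $r=O(\varepsilon)$ by Lemma 4.2(c). From now on, only $z$ is random.

Pass to a subsequence on which $\theta$ and $\theta^\circ$ tend to a point $x\in\mathcal C$, the vectors $z^\circ$ and $o_i$ converge, $\bar D/\sigma^2\to D_\infty$, and each $p_i/\varepsilon$ converges in $[0,\infty]$. Write $a,H,\Pi,K,\nu$ for the values at $x$.

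Call $i$ *wide* if $p_i/\varepsilon\to\infty$, and *narrow* otherwise. Let $B$ be the matrix whose $i$-th column is $\lim\sqrt{p_i/\varepsilon}\,o_i$ for narrow $i$, and $0$ for wide $i$.

Since $a(\theta)^\top Pa(\theta)=o(\varepsilon)$, we have $B^\top a=0$, and $\langle a,o_i\rangle\to0$ for wide $i$. Since $\operatorname{tr}(PH(\theta))=O(\varepsilon)$, we have $Ho_i\to0$ for wide $i$. Therefore
$$Z:=B^\top HB=B^\top KB,\qquad K^{1/2}o_i\to0\ \text{ for wide }i.\tag{14}$$
Moreover $m\pm Fz\to x$ for every $z$, and the maximizer at $x$ is unique. So $\bar a\to a$ and $u\to0$ for every $z$.

*Step 2: on the scale of the posterior, $h$ is quadratic.* Define
$$G_\sigma(z)=\big[h(m+Fz)-\langle a(m),m+Fz\rangle\big]/\varepsilon.$$
This function is convex and nonnegative, and $G_\sigma(0)=0$. By Gaussian integration by parts,
$$E_zG_\sigma=r^g/\varepsilon,\qquad E_z\big[|z|^2G_\sigma\big]=(r+d\,r^g)/\varepsilon=O(1).\tag{15}$$
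Nonnegative convex functions with bounded Gaussian integrals are locally uniformly bounded. So along a subsequence, $G_\sigma$ converges locally uniformly to a convex function $G$.

By (10), $r_i/\varepsilon$ is the Gaussian integral of the nonnegative measure $\partial_i^2G_\sigma$. For wide $i$ it tends to $0$, by (9). Hence $\partial_i^2G=0$. Since the Hessian of $G$ is positive semidefinite, its whole $i$-th row vanishes. Thus $G$ is a linear function plus a function of the narrow coordinates.

For $y$ supported on the narrow coordinates, $Fy/\sqrt\varepsilon\to By$. The uniform expansion (1) at $\theta=m+Fz^\circ$ shows that $G_\sigma(z^\circ+y)$ equals an affine function of $y$ plus $\frac12y^\top Zy+o(1)$. It follows that $G(z)-\frac12z^\top Zz$ is affine. Since $G\ge0$ and $G(0)=0$,
$$G(z)=\tfrac12z^\top Zz.$$
Subgradients of converging convex functions converge wherever the limit is differentiable. As $v/\varepsilon$ is half the difference of subgradients of $G_\sigma$ at $z$ and $-z$, we get $v/\varepsilon\to Zz$ for every $z$. In particular $|v|=o(\kappa)$, so for each $z$ eventually $|v|<w_0$.

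*Step 3: the regret.* The second bound in (15) controls the tails of $G_\sigma$, so $r^g/\varepsilon\to\frac12\operatorname{tr}Z$.

If $p_i/\varepsilon$ tends to $0$ or to $\infty$, then (9) gives $r_i/\varepsilon\to0=Z_{ii}$. Otherwise, (8) shows that $v_i\mathbf 1\{|v|<w_0\}/\varepsilon$ is bounded in $L^2$. It converges pointwise to $(Zz)_i$, and hence also weakly. Since $\tau=o(\varepsilon)$, again $r_i/\varepsilon\to Z_{ii}$. Thus
$$(r+r^g)/(2\varepsilon)\to\tfrac34\operatorname{tr}Z.\tag{16}$$

*Step 4: the information.* We have
$$\frac{Pu}{\sigma\kappa}=\sum_i\frac{\sqrt{p_i}\,v_i}{\varepsilon^{3/2}}\,o_i.$$
The sum of the narrow terms converges to $BZz$. By (8), the wide coefficients are bounded in probability. By (14), the wide terms therefore vanish in probability after multiplication by $K^{1/2}$. Also $K^{1/2}b/(\sigma\kappa)\to0$, because $\bar a\to a$, $u\to0$ and $Ka=0$.

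Put $W=K^{1/2}B$, so that $Z=W^\top W$. In probability,
$$\frac{K^{1/2}(Pu+b)}{\sigma\kappa}\to WZz,\qquad \frac{|v|^2+\eta^2}{\kappa^2}\to\frac\nu{\ell-1}.$$
Apply Fatou's lemma to each quadratic form in Lemma 2.2(c). For every $\nu'>\nu$, this gives
$$\frac{\nu'}{\ell-1}\,K^{1/2}D_\infty K^{1/2}\succeq WZ^2W^\top=(WW^\top)^3.$$
Let $\nu'\downarrow\nu$ and take traces of cube roots. We obtain $\lim\Psi\ge\frac34\operatorname{tr}(WW^\top)=\frac34\operatorname{tr}Z$. Together with (16), this contradicts (13). □

## C Proofs from Section 5 (the lower bound)

We start with a one-step inequality for the posterior precision.

**Claim C.1.** *Let $z,z'\in\mathbb R^d$, with $\langle a_t,z\rangle=0$ if $s=0$. Put $w=P_{t+1}^{-1}z'$ and $g=z'-\rho z$. Then*
$$z'^\top P_{t+1}^{-1}z'+|\sigma w-g/\sigma|^2\le z^\top P_t^{-1}z+\langle a_t,z\rangle^2/s^2+|g|^2/\sigma^2.$$

*Proof.* For $s>0$ we have $(P_t^+)^{-1}=P_t^{-1}+a_ta_t^\top/s^2$. Hence
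$$2\langle\rho w,z\rangle-\rho^2w^\top P_t^+w\le z^\top P_t^{-1}z+\langle a_t,z\rangle^2/s^2.$$
This holds for every vector $w$, so it extends to $s=0$ by continuity. By (3), the left side equals $\langle w,z'\rangle+\sigma^2|w|^2-2\langle w,g\rangle$. Add $|g|^2/\sigma^2$ to both sides. □

**Proof of Lemma 5.2:** Write $a,H,\Pi,V,\nu$ for the values at $x$, and note that $\nu>0$. For a sequence indexed by rounds, let $\|f\|^2=\frac1n\sum_t|f_t|^2$. All error terms below are uniform in $t$.

Pass to a subsequence attaining the limit inferior, which we may assume is finite. Then $\sum_tR_t=O(n\varepsilon)\to0$. So by (11) and (12), $h(x)-\langle a_t,x\rangle\to0$. Since $a$ is the unique maximizer at $x$ and $A$ is compact,
$$\max_t|a_t-a|\to0.$$

*Step 1: the cost of exploration.* Let
$$u_t=a_t-a-H(m_t-x),\qquad H_M=H+I/M,\qquad \xi_t=H_M^{-1}u_t.$$
Then $\xi_t\to0$. Using $h(m_t+\xi_t)\ge\langle a_t,m_t+\xi_t\rangle$ and then (1),
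$$
\begin{aligned}
h(m_t)-\langle a_t,m_t\rangle&\ge h(m_t)-h(m_t+\xi_t)+\langle a_t,\xi_t\rangle\\
&=\langle u_t,\xi_t\rangle-\tfrac12\xi_t^\top H\xi_t-o(|\xi_t|^2+\varepsilon)\\
&\ge\tfrac12u_t^\top H_M^{-1}u_t-o(\varepsilon).
\end{aligned}
$$
In particular $\|u\|^2=O(\varepsilon)$.

Let $y_1,\dots,y_{d-1}$ be an orthonormal eigenbasis of $K(x)$ on $a^\perp$. Along a subsequence, $\|\langle u,y_j\rangle\|^2/\varepsilon$ converges to some $q_j$. The vectors $H_M^{1/2}y_j/\sqrt{k_j+1/M}$ are orthonormal, so Bessel's inequality gives
$$\frac1{n\varepsilon}\sum_t\big[h(m_t)-\langle a_t,m_t\rangle\big]\ge\frac12\sum_j\frac{q_j}{k_j+1/M}-o(1).\tag{17}$$

*Step 2: a poorly measured direction.* Fix $j$, and write $y=y_j$ and $q=q_j$. Put $e=a/|a|^2$ and $\chi=\sigma^2|a|^2/(4V)$, so that $1-\chi=s^2/V$. Define
$$f_t=\langle H(m_t-x),y\rangle,\qquad \beta_t=\frac{\langle a_t,y\rangle}{\langle a_t,e\rangle}-f_t,\qquad \tilde y_t=y-(f_t+\chi\beta_t)e.$$
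We have $\langle a_t,e\rangle\to1$ and $\langle a_t,y\rangle=\langle u_t,y\rangle+f_t$. Hence $\|\beta\|^2=\varepsilon(q+o(1))$ and $\tilde y_t\to y$. Also
$$\langle a_t,\tilde y_t\rangle=\langle a_t,e\rangle(1-\chi)\beta_t,$$
which vanishes when $s=0$.

Let $\varphi_t=\min\{1,(t-1)\sigma^2/(\varepsilon\sqrt M)\}$, and put
$$z_t=\varphi_t\tilde y_t,\qquad w_t=P_t^{-1}z_t,\qquad g_t=z_{t+1}-\rho z_t.$$
Since $z_1=0$, summing Claim C.1 over $t<n$ gives
$$\|\sigma w_{t+1}-g_t/\sigma\|\le J,\qquad J:=\big\|\big(\langle a_t,z_t\rangle/s,\ g_t/\sigma\big)\big\|.\tag{18}$$
To bound $J$, write
$$g_t=-\varphi_{t+1}\chi(\beta_{t+1}-\beta_t)e\ -\ \varphi_{t+1}(f_{t+1}-f_t)e\ +\ (\varphi_{t+1}-\rho\varphi_t)\tilde y_t.$$
The first term, taken together with the coordinate $\langle a_t,z_t\rangle/s$, contributes a sequence of squared norm at most
$$(1+o(1))\|\beta\|^2\Big[\frac{s^2}{V^2}+\frac{4\chi^2}{\sigma^2|a|^2}\Big]=(1+o(1))\frac{\|\beta\|^2}V=\frac{\sigma^2}{\varepsilon^2}\Big(\frac q\nu+o(1)\Big).$$
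By (12), the second term contributes norm $O(\sqrt{\varepsilon/n}/\sigma)=O(1)=o(\sigma/\varepsilon)$. The third contributes at most $(\sigma/\varepsilon)(M^{-1/2}+o(1))$. Therefore
$$J\le(\sigma/\varepsilon)\big(\sqrt{q/\nu}+M^{-1/2}+o(1)\big).$$

Only the third term of $g_t$ survives the projection $\Pi$. So (18) and the triangle inequality give
$$\varepsilon\|w\|=O(1),\qquad \varepsilon\|\Pi w\|\le\sqrt{q/\nu}+2M^{-1/2}+o(1).$$

Let $\mathcal I=\{t:\varphi_t=1\}$, so that $|\mathcal I|/n\to1-M^{-1/2}$. For $t\in\mathcal I$,
$$\tilde y_t^\top P_t^{-1}\tilde y_t=\langle w_t,\tilde y_t\rangle\le|\Pi w_t|+o(1)|w_t|.$$
The mean of the reciprocals of positive numbers is at least the reciprocal of their root mean square. Hence
$$\frac1{n\varepsilon}\sum_{t\in\mathcal I}\frac1{\tilde y_t^\top P_t^{-1}\tilde y_t}\ge\frac{(1-M^{-1/2})^{3/2}}{\sqrt{q/\nu}+2M^{-1/2}}-o(1).\tag{19}$$

*Step 3: the cost of uncertainty.* The remainder in (1), divided by the squared length of the increment, is bounded on all of $\mathbb R^d$ and tends to $0$ at the origin. Since $P_t=O(\varepsilon)$ and $|m_t-x|^2=O(\varepsilon)$, the first bracket in (11) equals $\frac12\operatorname{tr}(HP_t)+o(\varepsilon)$.

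Let $Y$ be the matrix with columns $y_j$, and let $Y_t$ have the corresponding columns $\tilde y_t$. Put $W_t=Y_t^\top P_t^{-1}Y_t$. The matrix $P_t^{-1/2}Y_tW_t^{-1}Y_t^\top P_t^{-1/2}$ is an orthogonal projection, so
$$P_t\succeq Y_tW_t^{-1}Y_t^\top.$$
Since $Y^\top Y_t=I$, this also gives $W_t^{-1}\preceq Y^\top P_tY=O(\varepsilon)$. As $Y_t^\top HY_t\to\operatorname{diag}(k_j)$, we conclude that
$$\operatorname{tr}(HP_t)\ge\sum_jk_j(W_t^{-1})_{jj}-o(\varepsilon)\ge\sum_j\frac{k_j}{(W_t)_{jj}}-o(\varepsilon).$$
Sum over $t\in\mathcal I$, apply (19) for each $j$, and add (17). The result is the expression defining $c_M(x)$, evaluated at $q=q_j$ in the $j$-th term, up to $o(1)$. This is at least $c_M(x)-o(1)$. □
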